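# Removing Negative Probabilities from Observable Operator Models: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral learning produces observable operator models (OOMs) that may assign negative probabilities. Hidden Markov models, norm-observable operator models and hidden quantum Markov models are free of this defect, but none of them represents every OOM exactly. We determine, up to a logarithmic factor in the exponent, how large they must be to approximate an OOM. Over $T$ steps, every $m$-dimensional OOM is within total variation distance $\varepsilon$ of a norm-observable operator model of dimension $(mT/\varepsilon)^{O(\sqrt m)}$. This needs no assumption on alphabet size, mixing or conditioning, and the model can be computed from a spectral estimate. The square root is optimal: there are stationary OOMs for which even hidden quantum Markov models need dimension $2^{\Omega(\sqrt m)}$ at a polynomial horizon. For hidden Markov models the worst-case size is $T^{\Theta(m)}$.

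## 1 Introduction

Observable operator models (OOMs) [1, 2] describe every stochastic process whose Hankel matrix has finite rank, and spectral methods estimate them by linear algebra [3]. Wu and Noé [4] showed that these methods recover equilibrium dynamics from short nonequilibrium trajectories, which has made OOMs a tool for molecular kinetics [5]. Their appeal lies in the operator form, which reduces marginals and time correlations to matrix products.

The main drawback, also singled out in [4], is that an estimated OOM need not define a probability distribution. Negative values are common in practice [6], and whether given operators produce them is undecidable [7]. Clipping the predictions gives a distribution but loses the operator form. The standard alternative is a class whose parameterization guarantees nonnegativity: hidden Markov models (HMMs), norm-observable operator models (NOOMs) [8] or hidden quantum Markov models (HQMMs) [9]. The last two correspond to the Born machines and locally purified states of the tensor network literature [10, 11].

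The cost of this guarantee has mostly been studied for exact representation, where it is infinite. Some three-dimensional OOMs are not finite HMMs [1], and some are not finite HQMMs [12]. Similar separations hold for tensor networks [10, 13]. For learning, however, an approximation is enough. The relevant question is how large a valid model must be to reproduce an $m$-dimensional OOM over $T$ steps with error $\varepsilon$. Discretizing the state space gives $(T/\varepsilon)^{O(m)}$, and we are not aware of an earlier general bound that is subexponential in $m$ at all polynomial horizons.

This paper answers the question for all three classes. For large $m$, $T\ge m^{C}$ and $1/T\le\varepsilon\le0.99$, the dimension needed in the worst case over all $m$-dimensional OOMs on finite alphabets satisfies the following bounds, with absolute constants $c,C>0$.

| Model class | Lower bound | Upper bound |
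|---|---|---|
| HMM | $T^{cm}$ | $T^{Cm}$ |
| NOOM or HQMM | $2^{c\sqrt m}$ | $T^{C\sqrt m}$ |

The main result is the upper bound in the second row. We first show that the entrywise square root of a nonnegative matrix of rank $m$ has approximate rank $(m/\varepsilon)^{O(\sqrt m)}$, and use this to convert spectral estimates into NOOMs. We then treat equilibrium models over unbounded horizons and prove the lower bounds.

## 2 Preliminaries

### 2.1 Notation

The observation space $\mathcal O$ is finite, with at least two elements. The letters $c,C$ denote positive absolute constants that may change between statements. Vectors carry the Euclidean norm and matrices the Frobenius norm unless stated otherwise. Powers and logarithms of positive semidefinite matrices are taken on their supports and are zero on their kernels.

For distributions $P,Q$, let $\mathrm{TV}=\frac12\|P-Q\|_1$, let $\mathrm{BC}=\sum\sqrt{PQ}$, and let $\mathrm{KL}$ be the relative entropy. We use the standard inequalities
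$$1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2},\qquad \mathrm{KL}\ge-2\log\mathrm{BC},\tag{1}$$
and, for nonzero nonnegative vectors,
$$\|w\|_1\left\|\frac{v}{\|v\|_1}-\frac{w}{\|w\|_1}\right\|_1\le2\|v-w\|_1.\tag{2}$$

### 2.2 Observable operator models

An $m$-dimensional OOM is a tuple $\mathcal M=(\boldsymbol\omega,\{\boldsymbol\Xi(x)\}_{x\in\mathcal O},\boldsymbol\sigma)$ of a real row vector, real $m\times m$ matrices and a real column vector, such that
$$P_T(x_{1:T})=\boldsymbol\omega\,\boldsymbol\Xi(x_1)\cdots\boldsymbol\Xi(x_T)\,\boldsymbol\sigma$$
are the marginals of a stochastic process. We write $\boldsymbol\Xi(h)$ for the product along a word $h$, and $\boldsymbol\Xi(\mathcal O)=\sum_x\boldsymbol\Xi(x)$. For a function $r$ on $\mathcal O^T$, let $r^{(t)}$ be its matrix with rows $x_{1:t}$ and columns $x_{t+1:T}$. Every $P_T^{(t)}$ has rank at most $m$.

### 2.3 Models that are valid by construction

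An *HMM* of dimension $D$ is a Markov chain on $D$ states that emits a random symbol at each transition. An *HQMM* of dimension $D$ consists of a $D\times D$ density matrix $\rho$ and maps
$$\Lambda_x(X)=\sum_jK_{xj}XK_{xj}^\dagger,\qquad\sum_{x,j}K_{xj}^\dagger K_{xj}=I.$$
Its marginals are $Q_T(x_{1:T})=\operatorname{tr}\Lambda_{x_T}\cdots\Lambda_{x_1}(\rho)$. A *NOOM* is the special case with one real operator per symbol and $\rho=uu^\top$, so that
$$Q_T(x_{1:T})=\|K_{x_T}\cdots K_{x_1}u\|^2.$$
Every HMM is an HQMM of the same dimension, and every HQMM is an OOM of dimension at most $D^2$.

## 3 Approximation by norm-observable operator models

### 3.1 Algorithm

Algorithm 1 approximates the square root of the distribution. It combines three known devices: clipping of signed marginals [14], sequential low-rank truncation [15, 16] and Monte Carlo estimation of inner products [17]. What is new is the guarantee that a subexponential width always suffices.

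> **Algorithm 1: Conversion of a spectral estimate into a NOOM**
>
> **INPUT:** A possibly invalid tuple $\hat{\mathcal M}=(\hat{\boldsymbol\omega},\{\hat{\boldsymbol\Xi}(x)\},\hat{\boldsymbol\sigma})$ and a horizon $T$.
>
> **OUTPUT:** A NOOM of dimension at most $TD$.
>
> **PARAMETER:** Width $D$ and Monte Carlo sample size $N$.
>
> 1. For $h\in\mathcal O^t$ put $\hat p(h)=\hat{\boldsymbol\omega}\hat{\boldsymbol\Xi}(h)\hat{\boldsymbol\Xi}(\mathcal O)^{T-t}\hat{\boldsymbol\sigma}$. Define a distribution $R$ on $\mathcal O^T$ by $R(x\mid h)\propto\max\{\hat p(hx),0\}$, using the uniform distribution if all terms vanish. Put $r=\sqrt R$.
> 2. Set $U_0=1$ and $d_0=1$. For $t=1,\dots,T$:
>    - Put $\tilde U_t=U_{t-1}\otimes I_{|\mathcal O|}$. Estimate each entry of $\Gamma_t=\tilde U_t^\top r^{(t)}r^{(t)\top}\tilde U_t$ by the mean of $N$ independent copies of (3), and symmetrize.
>    - Let $A_t$ consist of $d_t$ leading orthonormal eigenvectors of the estimate, where $d_t=\min\{D,d_{t-1}|\mathcal O|\}$ for $t<T$ and $d_T=1$. Put $U_t=\tilde U_tA_t$.
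> 3. Return the NOOM with $Q_T(x_{1:T})=U_T(x_{1:T})^2$ constructed in Appendix A.1.

The large arrays are never stored. If $A_t(x)$ is the block of rows of $A_t$ belonging to the symbol $x$, then row $x_{1:t}$ of $U_t$ is $A_1(x_1)\cdots A_t(x_t)$. To estimate entry $(j,k)$ of $\Gamma_t$, let $\tilde u_j,\tilde u_k$ be the corresponding columns of $\tilde U_t$. Draw a word $hy\sim R$ with $|h|=t$, draw $h'\sim\tilde u_k^2$ independently, and form
$$\frac{\tilde u_j(h)\,r(h'y)}{\tilde u_k(h')\,r(hy)}.\tag{3}$$

### 3.2 Theoretical analysis

We make two assumptions. The second is needed only for the algorithm.

**Assumption 1.** *The process $\{x_t\}$ has marginals $P_T$ given by an $m$-dimensional OOM.*

**Assumption 2.** *The input $\hat{\mathcal M}$ has dimension $m$ and satisfies $\sum_{h\in\mathcal O^T}|\hat p(h)-P_T(h)|\le\delta$.*

The analysis rests on the following statement about matrices (see Appendix A.2 for the proof).

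**Theorem 1.** *Let $P$ be a nonnegative matrix of any size, of rank at most $m$, whose entries sum to one. For every $\eta\in(0,1]$, the entrywise square root of $P$ is within Frobenius distance $\eta$ of a real matrix of rank at most $(2m/\eta)^{C\sqrt m}$.*

The difficulty is the singularity of the square root at zero. Uniform polynomial approximation needs a degree polynomial in $1/\eta$ and gives a rank exponential in that degree. This is too weak, because $\eta$ must decrease with the horizon. We instead write the square root as an integral of exponentials, and decompose each exponential into large rectangles one scale at a time. Each scale costs $O(\sqrt m)$ in the exponent, and only $O(\log(2m/\eta))$ scales matter.

Theorem 1 leads to the main result (see Appendix A.3).

**Theorem 2.** *Let $T\ge1$ and $\varepsilon\in(0,1/2]$.*

*(i) Under Assumption 1, there is a NOOM of dimension at most $(mT/\varepsilon)^{C\sqrt m}$ with $\mathrm{TV}(P_T,Q_T)\le\varepsilon$.*

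*(ii) Under Assumptions 1 and 2, Algorithm 1, with parameters depending only on $m,T,\varepsilon,|\mathcal O|$, returns a NOOM obeying this dimension bound. With probability at least $1-\varepsilon$,*
$$\mathrm{TV}(P_T,Q_T)\le\varepsilon+3T\sqrt\delta .$$
*It uses $|\mathcal O|^C(mT/\varepsilon)^{C\sqrt m}$ real arithmetic operations and random draws, with square roots and eigendecompositions counted at their usual cost.*

**Remark 1.** The dimension bound does not involve $|\mathcal O|$. Binning a continuous-valued OOM gives a discrete OOM of the same dimension, so the bound holds uniformly as the bins shrink.

## 4 Size of valid equilibrium models

We now consider stationary processes, for which one model should serve at all horizons.

### 4.1 Quantum models

When the error is measured per observation, the horizon disappears from the bound (see Appendix A.4).

**Theorem 3.** *Suppose that Assumption 1 holds and $\{x_t\}$ is stationary. For every $\varepsilon\in(0,1/2]$ there is a stationary HQMM of dimension at most $\big(m\log(2|\mathcal O|)/\varepsilon\big)^{C\sqrt m}$ with*
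$$\limsup_{T\to\infty}\frac1T\mathrm{KL}(P_T\|Q_T)\le\varepsilon.$$

In Theorems 2 and 3, $\sqrt m$ cannot be replaced by a smaller power of $m$ (see Appendices A.5 and A.6).

**Theorem 4.** *For every sufficiently large $m$ there is a stationary $m$-dimensional OOM on $26$ symbols such that every HQMM of dimension at most $2^{c\sqrt m}$ satisfies*
$$\mathrm{BC}(P_T,Q_T)\le2\exp(-T/m^C)\qquad\text{for all }T.$$
*In particular, $\mathrm{TV}(P_T,Q_T)\ge1-2\exp(-T/m^C)$, and the relative entropy rate is at least $m^{-C}$.*

In this process, each observed symbol applies a symmetry to a hidden point. The conditional entropy of that point given the model's memory is bounded, so at some step it barely increases. At that step the memory must nearly respect the symmetries, and a small memory can do so only through polynomials of low degree. The model then expresses an emission probability approximately as a low-degree sum of squares, which is impossible for the probability we choose.

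### 4.2 Hidden Markov models

For HMMs, discretizing the state space is already optimal up to the constant in the exponent (see Appendix A.7).

**Theorem 5.** *(i) Under Assumption 1, for every $T\ge1$ and $\varepsilon\in(0,1)$ there is an HMM of dimension at most $(T+1)(3T/\varepsilon)^m$ with $\mathrm{TV}(P_T,Q_T)\le\varepsilon$.*

*(ii) For every sufficiently large $m$ and every integer $J\ge1$, there is a stationary $m$-dimensional OOM on $2J+2$ symbols such that every HMM of dimension at most $(2J)^{m/4}$ satisfies*
$$\mathrm{BC}(P_T,Q_T)\le2\exp\big(-T/(Jm)^C\big)\qquad\text{for all }T.$$

The choice $J=1$ gives a lower bound $2^{m/4}$ on four symbols. The choice $J=\lfloor T^{1/(4C)}\rfloor$, for $T\ge m^{4C}$, gives $T^{cm}$. Together with Theorems 2 and 4, this proves the table in Section 1.

### 4.3 Comparison with related results

De las Cuevas et al. [13] construct approximate purifications from polynomials, with a size bound exponential in the degree, and by truncation, which needs a rapidly decaying spectrum. Fanizza, Lumbreras and Winter [12] separate the model classes exactly, and point out that the approximate comparison of classical and quantum models remains to be studied.

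The exponent $\sqrt m$ is familiar from Lovett's bound for the log-rank conjecture [18] and its developments [19, 20, 21]. These works find one large rectangle on which a low-rank matrix is constant or nearly of rank one. We borrow their idea of rounding a Euclidean factorization. Our Lemma 2 gives an exact decomposition of the entire matrix $e^{-M}$, for any nonnegative real $M$, with a moment bound on the sizes of the rectangles. This is what makes the exponent logarithmic in the accuracy.

On the lower-bound side, classical and quantum sampling by two parties were separated in [22]. Strong bounds on positive semidefinite rank began with [23], and exponential bounds have recently been obtained [24, 25]. Those results concern factorizations of a single matrix. Theorem 4 concerns total variation error for a stationary process, and its proof uses the dynamics. It borrows the knapsack pseudo-density of [26, 23], the link between symmetric factorizations and sums of squares [27, 28], and Wilde's interpolation method for entropy inequalities [29]. No symmetry is assumed of the approximating model.

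## 5 Applications

**Equilibrium models from nonequilibrium data.** Theorem 2 of [4] considers independent trajectories of an $m$-dimensional OOM whose number or length tends to infinity. Under the ergodicity and rank conditions in Assumptions 1–3 of that paper, the weight assigned to each word by the estimate $\hat{\mathcal M}_{\rm eq}$ converges in probability to its equilibrium probability. Thus, for fixed $T$, our Assumption 2 holds for the equilibrium process with $\delta\to0$ in probability. Applied to $\hat{\mathcal M}_{\rm eq}$, Algorithm 1 returns a valid operator model on every data set. With probability at least $1-\varepsilon-o(1)$, its $T$-step law is within $2\varepsilon$ of the equilibrium law.

**Tensor networks.** The proof of Theorem 2(i) uses only the ranks of the matrices $P_T^{(t)}$. Hence every distribution given by a matrix product of bond dimension $m$, with entries of either sign, is approximated by a Born machine of bond dimension $(mT/\varepsilon)^{O(\sqrt m)}$. Conversely, the diagonal of a locally purified state is a sequential model in the sense of Appendix A.1. Theorem 4 and Lemma 1 therefore give diagonal states of bond dimension $m$ on $m^{O(1)}$ sites for which every local purification within trace distance $0.99$ has bond dimension $2^{\Omega(\sqrt m)}$.

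## 6 Conclusion

At sufficiently large polynomial horizons, guaranteeing nonnegative probabilities costs dimension $\exp(m^{1/2+o(1)})$ with NOOMs or HQMMs and $\exp(m^{1+o(1)})$ with HMMs, in the worst case. A factor $\log T$ in the exponent remains between our two bounds for NOOMs and HQMMs. The constants in the upper bound are also far too large to guide the choice of $D$ in practice. Closing the logarithmic gap and identifying the physical systems that admit polynomial size are natural next problems.

# Supplementary Information

## A Proofs

### A.1 Time-dependent models

A *sequential model* of length $n$ and width $D$ is a probability distribution of the form
$$Q(x_{1:n})=\Lambda_{n,x_n}\cdots\Lambda_{1,x_1}(1),\qquad\Lambda_{t,x}(X)=\sum_jK_{txj}XK_{txj}^\dagger.$$
Here $K_{txj}$ has size $d_t\times d_{t-1}$, with $d_0=d_n=1$ and $d_t\le D$. A *classical* sequential model is a distribution given by a product of nonnegative matrices of these sizes.

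**Lemma 1.** *A sequential model can be normalized so that $\sum_{x,j}K_{txj}^\dagger K_{txj}=I$ for each $t$, without increasing its width. Independent repetitions of it are generated by an HQMM of dimension at most $nD$, which is a NOOM if there is one real operator for each $(t,x)$. A classical sequential model is the law of a time-dependent HMM with at most $D$ states at each time.*

*Proof.* Put $E_n=1$ and $E_{t-1}=\sum_{x,j}K_{txj}^\dagger E_tK_{txj}$, so that $E_0=1$. The operator $E_t^{1/2}K_{txj}$ vanishes on $\ker E_{t-1}$. Replace $K_{txj}$ by $E_t^{1/2}K_{txj}E_{t-1}^{-1/2}$, acting between the ranges of $E_{t-1}$ and $E_t$. This normalizes each step and leaves all full products unchanged.

For the second claim, take the direct sum of the spaces at times $0,\dots,n-1$ and identify time $n$ with time $0$. Different summands map into orthogonal summands, so normalization is preserved.

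In the classical case, let $e_t(i)$ be the total weight of all continuations from state $i$ at time $t$. Delete states with $e_t(i)=0$ and multiply each transition $i\to i'$ at step $t$ by $e_t(i')/e_{t-1}(i)$. ∎

### A.2 Proof of Theorem 1

Let $\mu=\mu_1\otimes\mu_2$ be a product probability measure with full support on a finite set $X\times Y$. A *rectangle* is a nonempty set $X'\times Y'$. Functions of matrices are taken entrywise in this subsection, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Put $\alpha=10^{-6}/\sqrt m$. For $F\ge0$ define
$$\operatorname{cost}(F)=\min\Big\{\sum_Rw_R\,\mu(R)^{1-\alpha}:\ F=\sum_Rw_R1_R,\ w_R\ge0\Big\},$$
where $R$ ranges over rectangles. The cost is subadditive and positively homogeneous.

**Lemma 2.** *If $M\ge0$ has rank at most $m$, then $\operatorname{cost}(e^{-M})\le4\max\{1,\|M\|_\mu\}$.*

Parts (1) and (2) prove the lemma, and Part (3) deduces the theorem.

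**Part (1).** Suppose that $G(x,y)=\langle a_x,b_y\rangle$ on a rectangle $R_0$, with $\|a_x\|^2,\|b_y\|^2\le\gamma$. We claim that $e^{-G}1_{R_0}$ is a nonnegative combination of indicators of rectangles with total weight at most $e^{6\gamma}$.

By Grothendieck's theorem with constant less than $2$ [30], a matrix of inner products of vectors in the unit ball lies in twice the convex hull of the rank-one sign matrices. Hence $-G=2\gamma\,\mathbb E[uv^\top]$ on $R_0$, for a random pair of sign vectors. Also
$$uv^\top=2\cdot1_{\{u=1\}\times\{v=1\}}+2\cdot1_{\{u=-1\}\times\{v=-1\}}-1.$$
Thus $-G=-2\gamma+H$, where $H$ is a nonnegative combination of rectangles of total weight at most $8\gamma$. An intersection of rectangles is a rectangle or is empty. Expanding $e^{-G}=e^{-2\gamma}\sum_kH^k/k!$ proves the claim.

**Part (2).** Fix an upper bound on $|X||Y|$. Let $B$ be the supremum of
$$\operatorname{cost}(e^{-M})/\max\{1,\|M\|_\mu\}$$
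over all spaces within this bound, all product measures and all $M\ge0$ of rank at most $m$. Decomposition into single points shows that $B<\infty$. We prove that $B\le2+B/2$.

Fix an instance. Put $\nu=\max\{1,\|M\|_\mu\}$ and $\nu_R=\max\{1,\mathbb E[M^2\mid R]^{1/2}\}$. Conditioning on a rectangle gives another product measure, so
$$\operatorname{cost}(e^{-sM}1_R)\le B\,\mu(R)^{1-\alpha}\nu_R\qquad(0\le s\le1).\tag{A.1}$$

The singular value decomposition with respect to $\mu_1,\mu_2$ gives $M(x,y)=\langle a_x,b_y\rangle$, where $\mathbb E\|a_x\|^2$ and $\mathbb E\|b_y\|^2$ both equal the sum of the singular values. This sum is at most $\sqrt m\,\nu$. Let $X_0,Y_0$ be the sets where the squared norms are at most $2^{12}\sqrt m\,\nu$, and let $R_0=X_0\times Y_0$.

By Markov's inequality, the complement of $R_0$ is a disjoint union of at most two rectangles, each of measure at most $2^{-12}$. Since $\nu_R\le\nu\,\mu(R)^{-1/2}$ and $\alpha\le1/4$, (A.1) gives
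$$\operatorname{cost}(e^{-M}1_{R_0^c})\le2B\nu\,(2^{-12})^{1/4}=B\nu/4.\tag{A.2}$$

Put $t=\min\{1,12/\nu\}$ and apply Part (1) to $tM$, with $\gamma=12\cdot2^{12}\sqrt m$. We obtain
$$e^{-tM}1_{R_0}=\sum_Rw_R1_R,\qquad\Big(\sum_Rw_R\Big)^\alpha\le e^{6\gamma\alpha}\le2.$$
Because $M\ge0$, we also have $\sum_Rw_R\mu(R)\le1$. If $t=1$, Hölder's inequality gives $\operatorname{cost}(e^{-M}1_{R_0})\le2$.

If $t<1$, the inequality $u^2e^{-u}\le1$ for $u\ge0$ gives
$$\sum_Rw_R\mu(R)\nu_R^2\le\mathbb E\big[(1+M^2)e^{-tM}\big]\le2t^{-2}=\nu^2/72.$$
Multiply the decomposition by $e^{-(1-t)M}$, and apply (A.1) and Hölder's inequality:
$$\begin{aligned}\operatorname{cost}(e^{-M}1_{R_0})&\le B\sum_Rw_R\mu(R)^{1-\alpha}\nu_R\\&\le B\Big(\sum_Rw_R\Big)^{\alpha}\Big(\sum_Rw_R\mu(R)\Big)^{\frac12-\alpha}\Big(\sum_Rw_R\mu(R)\nu_R^2\Big)^{\frac12}\le\frac{B\nu}4.\end{aligned}$$
In both cases, (A.2) yields $\operatorname{cost}(e^{-M})\le(2+B/2)\nu$. Hence $B\le4$, which proves Lemma 2.

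**Part (3).** Delete the zero rows and columns of $P$. Let $\mu_1,\mu_2$ be its marginals and put $M=P/\mu$. The operator with kernel $M$ is a conditional expectation, so its singular values are at most one. Therefore
$$\|M\|_\mu^2\le m.\tag{A.3}$$
The map $F\mapsto\sqrt\mu\,F$ is an isometry from $L^2(\mu)$ to the Frobenius norm. It sends $\sqrt M$ to $\sqrt P$, and each $1_R$ to a matrix of trace norm at most one.

For $u\ge0$,
$$\sqrt u=\int_0^\infty(1-e^{-su})\,\lambda(ds),\qquad\lambda(ds)=\frac{ds}{2\sqrt\pi\,s^{3/2}}.$$
Put $S=36m/\eta^2$. Restricting the integral to $[1/S,S]$ changes it by at most $(1+u)/\sqrt S$, and $\lambda([1/S,S])\le\sqrt S$.

For $s\le S$, Lemma 2 gives a decomposition of $e^{-sM}$ of cost at most $4S\sqrt m\le S^2$. Its weights solve a finite linear program and can be chosen measurably in $s$. Write $e^{-sM}=F_s+F_s'$, where $F_s'$ collects the rectangles of measure less than $\tau=S^{-4/\alpha}$. Then $0\le F_s'\le1$, so
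$$\|F_s'\|_\mu^2\le\mathbb EF_s'\le\tau^\alpha S^2=S^{-2}.$$
The weights in $F_s$ sum to at most $S^2/\tau$.

Let $Z=\sqrt\mu\int_{1/S}^S(1-F_s)\,\lambda(ds)$. These estimates give
$$\|\sqrt P-Z\|\le\frac{2+\sqrt m}{\sqrt S}\le\frac\eta2,\qquad\|Z\|_{\rm tr}\le\sqrt S\,(1+S^2/\tau)\le S^3/\tau.$$
Keeping the $D$ largest singular values of $Z$ causes Frobenius error at most $\|Z\|_{\rm tr}/\sqrt D$. This is at most $\eta/2$ for
$$D=\lceil S^{7+8/\alpha}\rceil\le(2m/\eta)^{C\sqrt m}.\qquad∎$$

### A.3 Proof of Theorem 2

It suffices to prove (ii), since (i) follows by taking $\hat{\mathcal M}=\mathcal M$. Let $D$ be the rank bound of Theorem 1 for $\eta=\varepsilon/(2\sqrt T)$. Put
$$\kappa=\frac{\varepsilon^2}{8DT},\qquad N=\left\lceil\frac{TD^2|\mathcal O|^2}{\kappa^2\varepsilon}\right\rceil.$$

**Part (1).** Taking marginals and positive parts does not increase the $\ell_1$ distance from $\hat p$ to the true marginals. Replace the conditional distributions one at a time and use (2), which also holds for $v=0$ with any distribution in place of $v/\|v\|_1$. This gives
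$$\|R-P_T\|_1\le\sum_{t<T}\sum_{h\in\mathcal O^t}P_t(h)\,\|R(\cdot\mid h)-P(\cdot\mid h)\|_1\le2T\delta.$$
Hence $\|r-\sqrt{P_T}\|^2\le2T\delta$. By Theorem 1, every $r^{(t)}$ is within $\eta'=\eta+\sqrt{2T\delta}$ of a matrix of rank at most $D$. The same holds for $\tilde U_t^\top r^{(t)}$, since $\tilde U_t$ has orthonormal columns.

**Part (2).** Given the earlier steps, (3) has mean $(\Gamma_t)_{jk}$ and second moment at most
$$\sum_{h,h',y}\tilde u_j(h)^2r(h'y)^2=1.$$
The expected squared Frobenius error of the estimate is therefore at most $(D|\mathcal O|)^2/N$. With probability at least $1-\varepsilon$, all $T$ estimates have error at most $\kappa$.

All the required samples can be drawn efficiently. Words from $R$ are drawn from left to right. For a unit vector $v$, the marginal of $x_{i+1:t}$ under $(U_tv)^2$ is $\|A_{i+1}(x_{i+1})\cdots A_t(x_t)v\|^2$, so words from $\tilde u_k^2$ can be drawn from right to left. The total cost is polynomial in $m,T,D,N,|\mathcal O|$.

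**Part (3).** Put $n_t=\|U_t^\top r^{(t)}\|^2$. Then
$$n_0=1,\qquad\operatorname{tr}\Gamma_t=n_{t-1},\qquad n_t=\operatorname{tr}(A_t^\top\Gamma_tA_t).$$
The eigenvalues of $\Gamma_t$ beyond the first $d_t$ sum to at most $\eta'^2$. For $t<T$ this follows from Part (1), and $\Gamma_T$ has rank at most one. On the event of Part (2), using estimated eigenvectors loses at most a further $2D\kappa$. Thus
$$1-\langle U_T,r\rangle^2=1-n_T\le T(\eta'^2+2D\kappa).$$
Since $\mathrm{BC}(Q_T,R)\ge|\langle U_T,r\rangle|$, inequality (1) gives, for $\delta\le1$,
$$\mathrm{TV}(P_T,Q_T)\le T\delta+\sqrt T\big(\eta'+\sqrt{2D\kappa}\big)\le\varepsilon+3T\sqrt\delta.$$
For $\delta>1$ the bound is trivial. Lemma 1, applied to the operators $A_t(x)^\top$, gives the NOOM. ∎

### A.4 Proof of Theorem 3

Put $\ell=\lceil(1+\log m)/\varepsilon\rceil$ and $\eta=1/(20\ell\log(2|\mathcal O|))$. Approximate $P_\ell$ to error $\eta$ by Theorem 2, and mix the result with the uniform distribution, giving the latter weight $\eta$. The mixture $Q^\circ$ is a sequential model whose width is larger by at most one. It satisfies $\mathrm{TV}(P_\ell,Q^\circ)\le2\eta$ and $Q^\circ\ge\eta|\mathcal O|^{-\ell}$.

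For $p>q>0$ we have $p\log(p/q)\le(p-q)(1+\log(p/q))$. Therefore
$$\mathrm{KL}(P_\ell\|Q^\circ)\le2\eta\big(1+\ell\log|\mathcal O|+\log(1/\eta)\big)\le1.$$
The joint law of any prefix and the following block has rank at most $m$. By Jensen's inequality and (A.3), their mutual information is at most $\log\|M\|_\mu^2\le\log m$. The chain rule and stationarity now give
$$\mathrm{KL}\big(P_{k\ell}\,\|\,(Q^\circ)^{\otimes k}\big)\le k(1+\log m).$$

Lemma 1 gives an HQMM of the stated dimension that repeats $Q^\circ$. Start it in the average of its unconditional memory states at times $0,\dots,\ell-1$. This state is invariant, and the resulting law is at least $1/\ell$ times the original one. Hence
$$\mathrm{KL}(P_T\|Q_T)\le\lceil T/\ell\rceil(1+\log m)+\log\ell.\qquad∎$$

### A.5 A family of stationary OOMs

Both lower bounds use the following construction. Let $\mathcal A$ be a set with a base point $a^\circ$. Let each letter $x$ of a finite set $\mathcal X$ act on $\mathcal A$ by a map $g_x$, and let $f:\mathcal A\to[0,1]$. Suppose that $V$ is a finite-dimensional space of bounded functions that contains $1$ and $f$ and is closed under composition with every $g_x$. Fix $\ell\ge2$.

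From the hidden point $a$, the process takes one of two kinds of step.

- With probability $1-1/\ell$, it emits a uniform letter $x$ and moves to $g_xa$.
- Otherwise it emits a flag $\#_b$, where $b\sim\mathrm{Bernoulli}(f(a))$, and returns to $a^\circ$.

The process regenerates at geometric times, and we start it in its stationary law. It is an OOM on $V$, with $\boldsymbol\sigma=1$, with $\boldsymbol\omega$ the stationary expectation, and with
$$\boldsymbol\Xi(x)\varphi=\frac{1-1/\ell}{|\mathcal X|}\,\varphi\circ g_x,\qquad\boldsymbol\Xi(\#_1)\varphi=\frac{\varphi(a^\circ)}\ell f,\qquad\boldsymbol\Xi(\#_0)\varphi=\frac{\varphi(a^\circ)}\ell(1-f).$$
Its dimension can be increased by padding with zeros. The *episode law* $P^\circ$ is the law of $\ell$ uniform letters followed by a flag with $b\sim\mathrm{Bernoulli}(f(g_{x_\ell}\cdots g_{x_1}a^\circ))$.

**Lemma 3.** *Suppose that every sequential model of width $D$ is at total variation distance at least $\gamma$ from $P^\circ$. Then every HQMM of dimension at most $D$ satisfies*
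$$\mathrm{BC}(P_T,Q_T)\le\exp\Big(-\frac{\gamma^2}{512\,\ell^4}\Big\lfloor\frac T{\ell+2}\Big\rfloor\Big).$$
*The same implication holds for classical sequential models and HMMs.*

*Proof.* Fix a history with positive probability under both processes, and let $P',Q'$ be the conditional laws of the next $\ell+2$ symbols. Some flag has $P'$-probability at least $1/(2\ell)$ of coming first. Let $E$ be the event that this flag comes first and is followed by $\ell$ letters and another flag. Then $P'(E)\ge1/(8\ell^2)$.

Given $E$, the last $\ell+1$ symbols have law $P^\circ$ under $P'$. Under $Q'$ they form a sequential model of width $D$, because $E$ restricts each position separately. By (2), $\mathrm{TV}(P',Q')\ge\gamma/(16\ell^2)$. This also holds if $Q'(E)=0$.

By (1), $\mathrm{BC}(P',Q')\le\exp(-\gamma^2/(512\ell^4))$. The bound is uniform in the history, so it multiplies over successive windows. ∎

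### A.6 Proof of Theorem 4

**Part (1): the process.** Let $n=2k+1$ be the largest odd integer with $5n^2\le m$. Take $\mathcal A=\{1,2,3,4\}^n$ with any base point, and let $\mathcal X=S_4$ act by
$$g_x(a_1,\dots,a_n)=(a_2,\dots,a_n,x(a_1)).$$
Identify each $a_i$ with a pair of bits $(\xi_i,\xi_i')$, and put
$$f(a)=\frac1{n^2}\Big(\sum_i\xi_i-k\Big)\Big(\sum_i\xi_i-k-1\Big)\in[0,1].$$
Let $V$ be spanned by the functions of at most two coordinates $a_i$. Its dimension is $1+3n+9\binom n2\le m$.

Put $L=n^{10}$ and $\ell=nL$. A block of $n$ letters acts as an element of $G=S_4^n$, coordinate by coordinate. An episode thus consists of independent uniform $g_1,\dots,g_L\in G$ and a flag. Let $a^{(t)}=g_t\cdots g_1a^\circ$, which is a function of the observed letters.

Suppose that a sequential model $Q$ of width $D\le3^{k/5}$ satisfies $\mathrm{TV}(Q,P^\circ)\le n^{-16}$. We derive a contradiction for large $n$. The theorem then follows from Lemma 3 and (1).

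**Part (2): a step with little loss of information.** Normalize $Q$ by Lemma 1. Let $\rho_{t,a}$ be the sum of its unnormalized memory states after $t$ blocks, over all words with $a^{(t)}=a$. Put $\rho_t=\sum_a\rho_{t,a}$ and
$$H_t=\sum_a\operatorname{tr}\rho_{t,a}(\log\rho_t-\log\rho_{t,a}).$$
This is the conditional entropy of the classical variable $a^{(t)}$ given the memory, so $0\le H_t\le n\log4$. Hence some $1\le t<L$ satisfies $H_{t+1}-H_t\le n^{-8}$.

Write $\rho_a,\rho$ for the states at time $t$, and $\tau_a,\tau$ for those at time $t+1$. Let $K_{gj}$ be the operators of the intervening block. Then
$$\sum_{g,j}K_{gj}^\dagger K_{gj}=I,\qquad\tau_{a'}=\sum_{a,g,j:\ ga=a'}K_{gj}\rho_aK_{gj}^\dagger.\tag{A.4}$$
Consider the entire function
$$F(z)=\sum_{a,g,j}\operatorname{tr}\big[K_{gj}\,\rho_a^{1-z}\rho^{z}\,K_{gj}^\dagger\,\tau^{-z}\tau_{ga}^{z}\big],$$
which is bounded on the strip $0\le\operatorname{Re}z\le1/2$. By (A.4), the range of $K_{gj}\rho_a$ lies in the support of $\tau_{ga}$. The support projections arising at $z=0$ can therefore be dropped, and
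$$F(0)=1,\qquad F'(0)=H_t-H_{t+1}\ge-n^{-8}.$$

If $\operatorname{Re}z=0$, the matrices $\rho^z$ and $\tau^{-z}\tau_{ga}^z$ are contractions. Cauchy–Schwarz and (A.4) give
$$|F(z)|^2\le\sum_{a,g,j}\|K_{gj}\rho_a^{1/2}\|^2\cdot\sum_{a,g,j}\|\rho_a^{1/2-z}\rho^zK_{gj}^\dagger\|^2\le1.$$
Let $S$ be the supremum of $|F|$ on $\operatorname{Re}z=1/2$. The three-lines theorem gives $|F(s)|\le S^{2s}$ for $0\le s\le1/2$. Differentiating at zero shows that $2\log S\ge-n^{-8}$. We may thus fix $z$ with
$$\operatorname{Re}z=\tfrac12,\qquad|F(z)|\ge1-\tfrac12n^{-8}.\tag{A.5}$$

Define matrix-valued functions on $\mathcal A$ by
$$\psi(a)=\rho_a^{1-z},\qquad u_{gj}(a)=K_{gj}\psi(a),\qquad v_{gj}(a)=\tau_{ga}^{\bar z}\,\tau^{-\bar z}K_{gj}\,\rho^{\bar z}.$$
Norms and inner products of these arrays are taken over all their indices. We have $\psi(a)\psi(a)^\dagger=\rho_a$, $\|u\|=\|\psi\|=1$ and $|\langle u,v\rangle|=|F(z)|$. Since each $g$ is a bijection, $\sum_a\tau_{ga}=\tau$, and so
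$$\|v\|^2=\sum_{g,j}\operatorname{tr}\big[\rho^zK_{gj}^\dagger\,\tau^{-z}\tau\,\tau^{-\bar z}K_{gj}\rho^{\bar z}\big]\le1.$$

**Part (3): $\psi$ has nearly low degree.** Write $\ell^2(\mathcal A)=\bigoplus_{I\subseteq[n]}V_I$. Here $V_I$ is the tensor product of the mean-zero functions in the coordinates in $I$ and the constants in the other coordinates. Under $(U_g\varphi)(a)=\varphi(ga)$, these spaces are irreducible and pairwise inequivalent, of dimensions $3^{|I|}$.

Let $\Pi$ be the orthogonal projection onto $\bigoplus_{|I|>k}V_I$. For unit vectors $\varphi,\varphi'$ and uniform $g$, Schur orthogonality gives
$$\mathbb E_g|\langle\varphi,\Pi U_g\varphi'\rangle|^2=\sum_{|I|>k}3^{-|I|}\|\varphi_I\|^2\|\varphi'_I\|^2\le3^{-k}.\tag{A.6}$$

Let $W,W'\subseteq\ell^2(\mathcal A)$ be the spans of the entries of $a\mapsto\psi(a)$ and $a\mapsto\tau_a^{\bar z}$. Both have dimension at most $D^2$. The entries of $u_{gj}$ lie in $W$, and those of $v_{gj}$ lie in $U_gW'$.

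Let $\lambda(g)\le1$ be the maximum of $|\langle\varphi,\Pi U_g\varphi'\rangle|$ over unit vectors $\varphi\in W$ and $\varphi'\in W'$. Summing (A.6) over orthonormal bases gives $\mathbb E_g\lambda(g)^2\le D^43^{-k}$. Moreover, $\sum_j\|u_{gj}\|^2=Q(g_{t+1}=g)$, and this law is within $n^{-16}$ of uniform. Let $\Pi$ act on each entry. By Cauchy–Schwarz, for large $n$,
$$|\langle\Pi u,v\rangle|^2\le\mathbb E_Q\,\lambda(g_{t+1})^2\le D^43^{-k}+n^{-16}\le2n^{-16}.$$

Put $\psi_0=(1-\Pi)\psi$. By (A.4) and (A.5),
$$\|\psi_0\|=\|(1-\Pi)u\|\ge|\langle u,v\rangle|-|\langle\Pi u,v\rangle|\ge1-2n^{-8}.$$
Consequently
$$\|\psi-\psi_0\|\le2n^{-4}.\tag{A.7}$$

**Part (4): a distinguishing statistic.** We use Grigoriev's knapsack theorem [26], in the quantitative form of [23, Section 5]. For $n=2k+1\ge3$ there is a function $\Delta:\{0,1\}^n\to\mathbb R$ such that, for uniform $\xi$,
$$|\Delta|\le n^{3/2},\qquad\mathbb E[\Delta f]=-\frac1{4n^2},\qquad\mathbb E[\Delta p^2]\ge0\tag{A.8}$$
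for every real polynomial $p$ of degree at most $k$. Regard $\Delta$ as a function on $\mathcal A$ through the bits $\xi$, and let $Z=b\,\Delta(a^{(L)})$. Under $P^\circ$ the point $a^{(L)}$ is uniform, so $\mathbb E_{P^\circ}Z=-1/(4n^2)$.

For a sequence $y$ of letters completing the episode after block $t$, let $g_y$ be its action. Let $B_y\succeq0$ be the operator such that $\operatorname{tr}(B_yX)$ is the probability of emitting $y\#_1$ from memory state $X$. Then $\sum_yB_y\preceq I$, and
$$\mathbb E_QZ=q(\psi),\qquad q(\varphi):=\sum_{y,a}\Delta(g_ya)\,\|B_y^{1/2}\varphi(a)\|^2.$$
The Hermitian form $q$ has norm at most $n^{3/2}$.

Every entry of $a\mapsto B_y^{1/2}\psi_0(g_y^{-1}a)$ is a sum of functions of at most $k$ coordinates. For fixed $\xi'$, its real and imaginary parts are polynomials of degree at most $k$ in $\xi$. Thus $q(\psi_0)\ge0$ by (A.8), and (A.7) gives
$$\mathbb E_QZ\ge-2n^{3/2}\cdot2n^{-4}=-4n^{-5/2}.$$
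On the other hand, $|\mathbb E_QZ-\mathbb E_{P^\circ}Z|\le2n^{3/2}n^{-16}$. These estimates are incompatible for large $n$. ∎

### A.7 Proof of Theorem 5

**Part (1): the upper bound.** For each $t$, the conditional laws of $x_{t+1:T}$ given a history of length $t$ lie in the $\ell_1$ unit ball of a space of dimension at most $m$. Choose among them an $(\varepsilon/T)$-net with at most $(3T/\varepsilon)^m$ points.

The hidden states are the pairs $(t,p)$ with $p$ in the net at time $t$. For $t<T$, such a state emits a symbol $x$ according to the first marginal of $p$, and moves to the net point nearest to $p(\cdot\mid x)$. The state at time $T$ is absorbing. By backward induction, the law generated from $(t,p)$ is within $\ell_1$ distance $(T-t)\varepsilon/T$ of $p$. This proves (i).

**Part (2): the process.** Put
$$n=m-2,\qquad\beta=\frac1{4(2n+1)^2},\qquad\theta=\frac\beta{8n},\qquad r=\frac{\beta\theta}{4J},\qquad L=\Big\lceil\frac1{\beta r^2}\Big\rceil+2.$$
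In Appendix A.5, let $\mathcal A$ be the unit sphere of $\mathbb R^{n+1}$, with coordinates $0,\dots,n$. Let $a^\circ=e_0$, $f(a)=(1+a_0)/2$ and $\ell=nL$. A letter $x\in\{\pm1,\dots,\pm J\}$ rotates the plane $(0,1)$ by the angle $x\theta/J$ and then cyclically shifts the coordinates $1,\dots,n$. The affine functions form a suitable space $V$, of dimension $m$.

A block of $n$ letters acts as successive rotations in the planes $(0,1),\dots,(0,n)$. Let $g_t$ be the action of block $t$. Put
$$a^{(t)}=g_t\cdots g_1e_0,\qquad c^{(t)}=g_{t+1}^\top\cdots g_L^\top e_0.$$
Under $P^\circ$ these vectors are independent. Their second-moment matrices are diagonal, because the angles are symmetric.

Let $w\le1/(2n)$ be the mean squared sine of an angle. A rotation in the plane $(0,i)$ replaces the diagonal entry $p_0$ by $(1-w)p_0+wp_i$. A full block, or its transpose, therefore replaces $p_0$ by at least
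$$(1-nw)p_0+\tfrac w2(1-p_0).$$
This expression is increasing in $p_0$ and fixes $1/(2n+1)$. Hence $p_0\ge1/(2n+1)$ for both vectors at all block times, and
$$\mathbb E_{P^\circ}\big[a_0^{(t)}c_0^{(t)}(2b-1)\big]=\mathbb E_{P^\circ}\big[a_0^{(t)}c_0^{(t)}\langle a^{(t)},c^{(t)}\rangle\big]\ge4\beta.\tag{A.9}$$

**Part (3): accumulated loss.** Suppose that a classical sequential model $Q$ of width $D\le(2J)^{n/3}$ is within total variation distance $\beta/2$ of $P^\circ$. Let $h_t$ be its hidden state after $t$ blocks, and put $z_t=\mathbb E_Q[a^{(t)}\mid h_t]$. Past and future are independent given $h_t$. Therefore (A.9) implies $\mathbb E_Q|z_{t,0}|\ge3\beta$, and so
$$Q(|z_{t,0}|\ge\beta)\ge2\beta.\tag{A.10}$$

Let $\|z\|\le1$ and $|z_0|\ge\beta$. Throughout a block, coordinate $0$ of the rotated vector has absolute value at least $7\beta/8$. When the plane $(0,i)$ is rotated, the new coordinate $i$ has a derivative with respect to the angle of absolute value at least $(7\beta/8)\cos\theta-\theta\ge\beta/2$. That coordinate does not change again within the block. By considering the first position at which two blocks differ, we see that their images of $z$ are at least $\beta\theta/(2J)=2r$ apart.

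Thus, for each pair $(h_t,h_{t+1})$ with $|z_{t,0}|\ge\beta$, at most one block $g$ satisfies $\|gz_t-z_{t+1}\|<r$. There are at most $D^2$ such blocks altogether. Their total $Q$-probability is at most $D^2(2J)^{-n}+\beta/2\le\beta$ for large $n$. With (A.10), this gives
$$\mathbb E_Q\|g_{t+1}z_t-z_{t+1}\|^2\ge\beta r^2.$$

The Markov property gives $z_{t+1}=\mathbb E_Q[g_{t+1}z_t\mid h_{t+1}]$. Since $g_{t+1}$ is orthogonal, the left side equals $\mathbb E_Q\|z_t\|^2-\mathbb E_Q\|z_{t+1}\|^2$. Summing over $1\le t<L$ gives $1\ge(L-1)\beta r^2>1$, a contradiction.

Finally, $\ell=O(J^2n^{13})$ and $n/3\ge m/4$ for large $m$. Lemma 3 with $\gamma=\beta/2$ proves (ii). ∎
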